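# The Consensus Margin of Unstable Multi-Agent Systems with Input Constraints and Varying Delays: A Set-Cover Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far apart $M$ exponentially unstable linear agents may start if they are to reach consensus with bounded inputs, over links with bounded varying delays. We call the supremal distance, over all deterministic distributed protocols, the consensus margin. The agents are noise-free, measure their own states and know the network, which is strongly connected. For scalar agents, and for a class of higher-order agents with box-shaped controllable sets, we determine the margin exactly. It is the value of a weighted set-cover problem with a modified cost, and the margin of linear protocols is exactly the fractional cover number. For general stabilizable agents, both characterizations hold up to network-independent constants if the dominant eigenvalues are semisimple, and up to a power of $\ln M$ otherwise. The advantage of nonlinear over linear protocols is thus governed by an integrality gap. For identical scalar agents, its supremum over networks is $(2+o(1))\ln M$. Computing the margin is NP-hard. Closed forms are given for scalar agents on trees and for an oscillator benchmark.

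## I. Introduction

Consensus is a basic coordination task for multi-agent systems (MAS), and implementations must cope with limited actuators and late information. For unstable agents these limitations reinforce each other. A disagreement grows while it is being reported, and a bounded input can remove it only while it is small. Some initial disagreements must therefore defeat every protocol. We locate this threshold.

### A. Related work

For agents that are not exponentially unstable, global or semi-global consensus under saturation is available in many settings [2], [3]. A single unstable plant can be stabilized only on its null controllable region [4]. For unstable MAS, receding horizon control [5] and Lyapunov methods [6], [7] give sufficient conditions for particular protocols. An exact domain of attraction is found in [8], for a given protocol and integrators with output saturation.

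Our starting point is the distributed model predictive control (DMPC) scheme of Wei, Liu and Shi [1]. It treats input constraints and varying delays together, and it is demonstrated on unstable oscillators. Its input is a predesigned linear protocol plus a correction computed online, and its guarantees are conditional on initial feasibility. This raises two questions. Which initial disagreements can any protocol handle? How much can online nonlinear decisions add to the best predesigned linear protocol? We know of no earlier answer to either. Table I summarizes the comparison.

**Table I. Results on consensus with input constraints.**

| Work | Exponentially unstable agents | Delays | Protocols | Initial states |
|---|---|---|---|---|
| [2] | No | No | Saturated linear | Global |
| [5] | Yes | No | DMPC | Sufficient conditions |
| [6] | Yes | Yes | Saturated linear | Inner estimates |
| [7] | Yes | No (switching links) | Saturated linear | Inner estimates |
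| [1] | Yes | Yes | DMPC | Feasibility assumed |
| This paper | Yes | Yes | All; all linear | Exact margin (Theorem 1), two-sided bounds (Theorem 2) |

Several of our tools are classical. Chains of indistinguishable executions give lower bounds for approximate agreement [9], [10]. The closest in method is [10], which bounds contraction rates through the set of limits that remain possible. Our agreement value is modeled on McShane's extension formula [11], and minimizing a correction subject to robust constraints follows [1], [12]. Nonlinear feedback is known to outperform linear feedback in some centralized peak-gain problems [13]. The set systems in Section V-C are standard integrality-gap examples; see, e.g., [14].

### B. Contribution

1) **Exact margins.** For scalar agents and a class of higher-order agents, Theorem 1 gives the margin of arbitrary protocols and that of linear protocols, with unequal input and delay bounds allowed. Below the margin, consensus is reached in finite time. Above it, even bounded disagreement cannot be guaranteed.

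2) **General linear agents.** Theorem 2 determines both margins for every unstable stabilizable pair, up to constants and, for defective dominant eigenvalues, a power of $\ln M$.

3) **The value of nonlinear protocols.** Theorem 3 shows that every such pair gains a factor of order at least $\ln M$ on suitable networks, at any fixed delay bound. For identical scalar agents, the supremal gain over graphs and delay bounds is $(2+o(1))\ln M$.

Section II states the problem and Section III describes the delayed information. Section IV constructs the protocols, which Section V analyzes. Section VI contains examples, and Section VII concludes.

### C. Notations

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The $k$th unit vector is $e_k$, the all-one vector is $\mathbf 1$, and $\mathbf 1_Y$ is the indicator vector of a set $Y$. We write $w(Y)=\sum_{v\in Y}w_v$ and $z_+=\max\{z,0\}$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $A,B,\underline u,\bar u$ below, and never on the network.

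## II. Preliminaries

### A. Communication graph

A *network* is a strongly connected directed graph on $\mathcal V=\{1,\dots,M\}$, $M\ge2$, with an integer delay bound $\bar\tau_{ij}\ge1$ on each link from $j$ to $i$. It is *uniform* if it is undirected and all delay bounds equal $\bar\tau$. In that case $d(i,j)$ denotes the graph distance.

### B. Set covers

Let $(H_p)_{p\in\mathcal P}$ be finitely many proper subsets of $\mathcal V$ with union $\mathcal V$, and let $r_p\ge0$ be weights. Put $H(F)=\bigcup_{p\in F}H_p$, and call $F\subseteq\mathcal P$ a *cover* if $H(F)=\mathcal V$. Every cover has at least two members. Define

$$
\begin{aligned}
\operatorname{cov}(r)&=\min\{r(F):F\text{ a cover}\},\\
\Gamma(r)&=\min\{2r(F)-r_p-r_q:F\text{ a cover},\ p,q\in F,\ p\ne q\}.
\end{aligned}
\tag{1}
$$

Thus $\Gamma$ charges two members of the cover once and all others twice.

A *fractional cover* is a vector $z\ge0$ with $\sum_{p:v\in H_p}z_p\ge1$ for all $v$. Let $\operatorname{cov}^*(r)$ be the minimum of $\sum_pr_pz_p$ over fractional covers. The minimum is attained in $[0,1]^{\mathcal P}$. By linear programming duality,

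$$
\operatorname{cov}^*(r)=\max\{\xi(\mathcal V):\xi\ge0,\ \xi(H_p)\le r_p\text{ for all }p\}.
\tag{2}
$$

All three quantities are continuous, monotone and positively homogeneous in $r$. Moreover,

$$
\operatorname{cov}^*(r)\le\operatorname{cov}(r)\le\Gamma(r)\le2\operatorname{cov}(r)\le2(1+\ln M)\operatorname{cov}^*(r).
\tag{3}
$$

The last inequality is Chvátal's bound for the greedy algorithm [15]. The others follow from the definitions.

### C. Problem formulation

The agents obey

$$
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad u_i(t)\in\mathcal U_i\subset\mathbb R^m.
\tag{4}
$$

The following assumptions hold throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and the spectral radius $\rho$ of $A$ exceeds $1$. There are $0<\underline u\le\bar u$ with $\{\|u\|\le\underline u\}\subseteq\mathcal U_i\subseteq\{\|u\|\le\bar u\}$ for all $i$.

**Assumption 2.** Each agent measures its own state and knows the models, the network and the time. A message sent from $j$ to $i$ at time $t$ is available at time $t+\tau$, where $\tau\in\{1,\dots,\bar\tau_{ij}\}$ may vary arbitrarily. Message size and memory are unrestricted.

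A *protocol* is any deterministic rule by which each agent computes messages and inputs from its data. No continuity or time invariance is required. It is *linear* if, for each delay realization, the inputs are linear functions of the initial states. This includes all linear dynamic and time-varying feedback laws.

**Definition 1.** A protocol *tolerates* $R>0$ if, for all delay realizations and all initial states with $\max_{i,j}\|x_i(0)-x_j(0)\|\le R$, it ensures:

1) *Constraint satisfaction:* $u_i(t)\in\mathcal U_i$ for all $i,t$.

2) *Agreement:* $x_i(t)-x_j(t)\to0$ for all $i,j$.

It *weakly tolerates* $R$ if 2) is replaced by boundedness of the differences along each trajectory. The *consensus margin* $R^\star$ is the supremum of the values tolerated by some protocol. The *linear margin* $R^{\rm lin}$ is the same supremum over linear protocols.

The protocol may depend on $R$. Only differences of initial states are restricted, so the agents cannot avoid the problem by each steering to the origin.

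## III. Delayed communication among MAS

Let $T_{iv}$ be the length of a shortest path from $v$ to $i$, with the delay bounds as link lengths. Define the *blind sets*

$$
H_{(i,t)}=\{v\ne i:T_{iv}\ge t\},\qquad t\ge0.
\tag{5}
$$

They decrease with $t$, and $H_{(i,0)}=\mathcal V\setminus\{i\}$. From now on, covers refer to these sets, with the finite index set $\mathcal P=\{(i,t):H_{(i,t)}\ne\emptyset\}$.

**Lemma 1.** If all delays are maximal, then under any protocol $x_i(t)$ depends only on the states $x_v(0)$ with $v\notin H_{(i,t)}$. Conversely, any prescription of $u_i(t)$ as a function of the states $x_v(0)$ with $v\notin H_{(i,t+1)}$ can be implemented under every delay realization.

*Proof.* On each link, $T_{iv}\le\bar\tau_{ij}+T_{jv}$. By induction on $t$, under maximal delays the data of agent $i$ at time $t$ depend only on the $x_v(0)$ with $T_{iv}\le t$. The state $x_i(t)$ is determined by $x_i(0)$ and the inputs before time $t$, which gives the first claim.

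For the second, let every agent forward each labeled initial state on receipt. Then $x_v(0)$ reaches $i$ by time $T_{iv}$. ∎

**Remark 1.** In [1], neighbors exchange their initial states without delay at time $0$. This only changes the arrival times $T_{iv}$ in (5). Lemmas 2–5 and Theorem 1 apply unchanged with the modified times.

## IV. Cover-based consensus protocols

Each agent follows a reference $A^ty_i(t)$. The vectors $y_i(t)$ start at $x_i(0)$ and merge in finite time. We construct them one coordinate at a time.

Let $\mathcal S(R)=\{s\in\mathbb R^M:\max s-\min s\le R\}$. Write $s\sim_ps'$ if $s$ and $s'$ agree outside $H_p$. Fix a horizon $N$ and step bounds $\sigma_i(t)\ge0$ that vanish for $t\ge N$. The remaining travel of agent $i$ is

$$
r_{(i,t)}=\sum_{j\ge t}\sigma_i(j).
\tag{6}
$$

A *schedule* is a family of real functions $y_i(t;s)$ on $\mathcal S(R)$ such that:

- **(S1)** $y_i(0;s)=s_i$, and $y_i(t;s)=y_i(t;s')$ whenever $s\sim_{(i,t)}s'$.
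- **(S2)** $|y_i(t+1;s)-y_i(t;s)|\le\sigma_i(t)$.
- **(S3)** For some function $\Phi$, we have $y_i(t;s)=\Phi(s)$ for all $i$ and all $t\ge N$.

### A. The predesigned linear schedule

Suppose $0<R\le\operatorname{cov}^*(r)$. Normalizing a maximizer in (2) gives a probability vector $\pi$ with $R\,\pi(H_p)\le r_p$ for all $p$.

For each $i$, list the agents $v\ne i$ in nonincreasing order of $T_{iv}$. Let $\beta_{iv}$ be the total $\pi$-weight of the agents listed before $v$. Set

$$
\begin{aligned}
\mu_{iv}(t)&=\min\{\pi_v,\ (r_{(i,t)}/R-\beta_{iv})_+\},\\
y_i(t;s)&=\sum_v\pi_vs_v-\sum_{v\ne i}\mu_{iv}(t)(s_v-s_i).
\end{aligned}
\tag{7}
$$

Each agent thus builds up a fixed weighted average, starting with the nearest agents.

### B. The online nonlinear schedule

Suppose $0<R\le\Gamma(r)$. Define the agreement value

$$
\Phi(s)=\min_{\substack{p\in F\subseteq\mathcal P\\H(F)\ne\mathcal V}}\Big\{\max_{v\notin H(F)}s_v+2r(F)-r_p\Big\}.
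\tag{8}
$$

Agent $i$ starts from $y_i(0)=s_i$ and sets $y_i(t+1)=y_i(t)+\delta$, where $\delta$ solves

$$
\begin{aligned}
\min_\delta\quad&|\delta|\\
\text{s.t.}\quad&|\delta|\le\sigma_i(t),\\
&|y_i(t)+\delta-\Phi(s')|\le r_{(i,t+1)}\quad\text{for all }s'\in\mathcal S(R)\text{ with }s'\sim_{(i,t+1)}s.
\end{aligned}
\tag{9}
$$

This is the smallest move that keeps within reach every agreement value consistent with the agent's information.

### C. The consensus algorithm

**Algorithm 1** (agent $i$ at time $t$).

1. Forward all newly obtained initial states, with their labels.
2. Compute each coordinate of $y_i(t+1)$ by (7) or by (9). For coordinate $k$, take $s_v=e_k^\top x_v(0)$.
3. Apply the tracking input (14) or (17) below.

By (S1) and Lemma 1, the algorithm is implementable, and its trajectories do not depend on the delay realization.

## V. Theoretical analysis

We first verify the two constructions. We then prove a matching converse and transfer both to the MAS (4).

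### A. Feasibility results

**Lemma 2.** If $0<R\le\operatorname{cov}^*(r)$, then (7) is a schedule, and it is linear in $s$.

*Proof.* The set $H_{(i,t)}$ is an initial segment of the list of agent $i$, and its weight is at most $r_{(i,t)}/R$. Hence $\mu_{iv}(t)=\pi_v$ on this set, which gives (S1).

Each $\mu_{iv}$ is nonincreasing in $t$, and
$$\sum_{v\ne i}\mu_{iv}(t)=\min\{1-\pi_i,\ r_{(i,t)}/R\}.$$
Since $|s_v-s_i|\le R$, the step at time $t$ is at most $r_{(i,t)}-r_{(i,t+1)}=\sigma_i(t)$. This is (S2). For $t\ge N$ all $\mu_{iv}(t)$ vanish, which gives (S3). ∎

**Lemma 3.** If $0<R\le\Gamma(r)$, then the function (8) satisfies, on $\mathcal S(R)$,

$$
|\Phi(s)-\Phi(s')|\le2r_q\ \text{ whenever }s\sim_qs',\qquad|\Phi(s)-s_i|\le r_{(i,0)}.
\tag{10}
$$

*Proof.* Let $q\in\mathcal P$. Taking $F=\{q\}$ in (8) gives

$$
\Phi(s)\le\max_{v\notin H_q}s_v+r_q.
\tag{11}
$$

Let $(F,p)$ attain the minimum for $s$. If $F\cup\{q\}$ is a cover, then $q\notin F$, and (1) gives $2r(F)-r_p+r_q\ge\Gamma(r)\ge R$. In that case

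$$
\Phi(s)\ge\min s+R-r_q\ge\max s-r_q.
\tag{12}
$$

Now let $s\sim_qs'$. If $F\cup\{q\}$ is not a cover, use $(F\cup\{q\},p)$ in (8) for $s'$. This gives $\Phi(s')\le\Phi(s)+2r_q$. If it is a cover, then (11) for $s'$ and (12) give
$$\Phi(s')\le\max s+r_q\le\Phi(s)+2r_q.$$
Exchanging $s$ and $s'$ proves the first claim.

For the second, take $q=(i,0)$. Then (11) reads $\Phi(s)\le s_i+r_q$. If $i\notin H(F)$, then $\Phi(s)\ge s_i$ by (8). Otherwise $F\cup\{q\}$ is a cover, and (12) gives $\Phi(s)\ge s_i-r_q$. ∎

**Lemma 4.** If $0<R\le\Gamma(r)$, then (9) is feasible at every time and defines a schedule.

*Proof.* We show by induction on $t$ that (S1) holds and that $|y_i(t;s)-\Phi(s)|\le r_{(i,t)}$ for all $s\in\mathcal S(R)$. For $t=0$ this follows from (10).

Let $\Phi_-$ and $\Phi_+$ be the infimum and supremum of $\Phi(s')$ over the vectors $s'$ in (9). Then $\Phi_+-\Phi_-\le2r_{(i,t+1)}$. This follows from (10), or from $s'=s$ if the blind set is empty. The last constraint of (9) therefore confines $y_i(t+1)$ to the nonempty interval
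$$[\Phi_+-r_{(i,t+1)},\ \Phi_-+r_{(i,t+1)}].$$

Since $H_{(i,t+1)}\subseteq H_{(i,t)}$, all these vectors $s'$ give the same $y_i(t)$. The induction hypothesis places it in $[\Phi_+-r_{(i,t)},\ \Phi_-+r_{(i,t)}]$. Its projection onto the first interval is thus at distance at most $\sigma_i(t)$, and this projection gives the unique solution of (9).

The projection depends only on the entries of $s$ outside $H_{(i,t+1)}$. Taking $s'=s$ in (9) completes the induction. Property (S2) is a constraint of (9), and (S3) follows from $r_{(i,t)}=0$ for $t\ge N$. ∎

### B. Consensus analysis

In the following converse, the weights need not have the form (6).

**Lemma 5.** Let $R>0$ and $r\ge0$. Suppose that functions $y_i(t;\cdot)$ on $\mathcal S(R)$ satisfy (S1). Suppose also that some function $\Phi$ satisfies $|y_i(t;s)-\Phi(s)|\le r_{(i,t)}$ for all $s\in\mathcal S(R)$ and $(i,t)\in\mathcal P$. Then $R\le\Gamma(r)$. If $\Phi$ is linear, then $R\le\operatorname{cov}^*(r)$.

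*Proof.* The hypotheses imply (10) by the triangle inequality. Order a minimizing cover in (1) as $p_1,\dots,p_f$, so that
$$\Gamma(r)=r_{p_1}+2r_{p_2}+\dots+2r_{p_{f-1}}+r_{p_f}.$$
For $1\le k<f$, put
$$Y_k=H_{p_1}\cup\dots\cup H_{p_k},\qquad s^k=R\mathbf 1_{Y_k},\qquad\tilde s^k=2R\mathbf 1-s^k.$$
These vectors lie in $\mathcal S(R)$, and

$$
s^1\sim_{p_2}s^2\cdots\sim_{p_{f-1}}s^{f-1}\sim_{p_f}\tilde s^{f-1}\sim_{p_{f-1}}\cdots\sim_{p_2}\tilde s^1\sim_{p_1}s^1+2R\mathbf 1.
$$

The middle relation holds because both vectors equal $R$ on $Y_{f-1}\supseteq\mathcal V\setminus H_{p_f}$. The last holds because both equal $2R$ outside $H_{p_1}$.

By (10), $\Phi$ changes by at most $2\Gamma(r)$ along this chain. The same holds for its translates by multiples of $\mathbf 1$. Concatenating $j$ translates and using the second part of (10) gives
$$2jR-2r_{(1,0)}\le\Phi(s^1+2jR\mathbf 1)-\Phi(s^1)\le2j\,\Gamma(r).$$
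Dividing by $2j$ and letting $j\to\infty$ proves $R\le\Gamma(r)$.

Now let $\Phi(s)=\sum_v\pi_vs_v$. Applying (10) to large multiples of $\mathbf 1$ gives $\sum_v\pi_v=1$. For $p\in\mathcal P$, let $Y=\{v\in H_p:\pi_v>0\}$. Since $R\mathbf 1_Y\sim_p-R\mathbf 1_Y$, we get $R\,\pi(Y)\le r_p$. Hence $\xi_v=R(\pi_v)_+$ is feasible in (2), and $\xi(\mathcal V)\ge R$. ∎

**Theorem 1.** Suppose that all eigenvalues of $A$ have modulus greater than $1$, that $B$ has full column rank, and that each set $A^{-t-1}B\,\mathcal U_i$ is a possibly degenerate box:
$$A^{-t-1}B\,\mathcal U_i=\prod_{k=1}^n[-\sigma_i^k(t),\sigma_i^k(t)],\qquad t\ge0.$$
Put $r^k_{(i,t)}=\sum_{j\ge t}\sigma_i^k(j)$. Then, on every network,

$$
R^\star=\min_k\Gamma(r^k),\qquad R^{\rm lin}=\min_k\operatorname{cov}^*(r^k).
\tag{13}
$$

In each of the two protocol classes, every smaller $R$ is tolerated with consensus in finite time, and no larger $R$ is weakly tolerated.

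In particular, for scalar agents $x_i(t+1)=ax_i(t)+bu_i(t)$ with $|a|>1$, $b\ne0$ and $|u_i|\le\bar u_i$,
$$R^\star=\Gamma(r),\qquad R^{\rm lin}=\operatorname{cov}^*(r),\qquad r_{(i,t)}=\frac{|b|\bar u_i}{|a|-1}\,|a|^{-t}.$$

*Proof.* Let $0<R<\min_k\Gamma(r^k)$. Replace $\sigma_i^k(t)$ by zero for $t\ge N$. Since $\mathcal P$ is finite and $\Gamma$ is continuous, the strict inequality persists for large $N$. Lemma 4 gives a schedule in each coordinate. With $B^\dagger$ a left inverse of $B$, apply

$$
u_i(t)=B^\dagger A^{t+1}\big(y_i(t+1)-y_i(t)\big).
\tag{14}
$$

By (S2), the increment of $y_i$ equals $A^{-t-1}Bu$ for some $u\in\mathcal U_i$, and (14) returns this $u$. Hence the input is admissible and $x_i(t)=A^ty_i(t)$. The agents agree from time $N$ on. The linear case is identical, using Lemma 2.

Conversely, let a protocol weakly tolerate $R$. Fix $k$, take maximal delays, and let $x_v(0)=s_ve_k$ with $s\in\mathcal S(R)$. By Lemma 1, the functions
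$$y_i(t;s)=e_k^\top A^{-t}x_i(t)$$
satisfy (S1). Their increments are bounded by $\sigma_i^k(t)$, which is summable. So each converges and lies within $r^k_{(i,t)}$ of its limit.

The disagreements are bounded and $A^{-t}\to0$, so all agents have the same limit $\Phi(s)$. For a linear protocol, $\Phi$ is a pointwise limit of linear functions on a neighborhood of the origin, and is therefore linear. Lemma 5 gives both upper bounds. ∎

We turn to general agents. Let $\nu$ be the size of the largest Jordan block of $A$ with an eigenvalue of modulus $\rho$. Define
$$\omega_{(i,t)}=\omega(t)=\rho^{-t}(1+t)^{1-\nu},\qquad T_0=\min_v\max_iT_{iv}.$$
Then $\|A^{t+1}\|\,\omega(t)\le C$ and $\omega(t+1)\le\omega(t)/\rho$. The number $T_0$ is the radius of the network, measured in delay.

**Theorem 2.** On every network,

$$
\begin{aligned}
c\operatorname{cov}(\omega)&\le R^\star\le C(\ln2M)^{2\nu-2}\operatorname{cov}(\omega),\\
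c\operatorname{cov}^*(\omega)&\le R^{\rm lin}\le C(\ln2M)^{2\nu-2}\operatorname{cov}^*(\omega).
\end{aligned}
\tag{15}
$$

The lower bounds are achieved with exponential convergence, and the upper bounds also hold for weak tolerance. Moreover,

$$
\omega(T_0)\le\operatorname{cov}^*(\omega)\le\operatorname{cov}(\omega)\le M\omega(T_0).
\tag{16}
$$

*Proof.* The nonempty sets $H_{(i,T_0)}$ form a cover. An agent $v$ attaining the minimum in the definition of $T_0$ belongs to $H_{(i,t)}$ only if $t\le T_0$. These two facts give (16).

*Step 1: lower bounds.* Take $N=1+\max_{i,v}T_{iv}$ and $\sigma_i(t)=\varepsilon\omega(t)$ for $t<N$. Then $r\ge\varepsilon\omega$ on $\mathcal P$. For $R\le\varepsilon\operatorname{cov}(\omega)$, inequality (3) and Lemma 4 give a schedule in each coordinate. Choose $K$ with $A+BK$ Schur stable, and apply

$$
u_i(t)=K\zeta_i(t),\qquad\zeta_i(t)=x_i(t)-A^ty_i(t).
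\tag{17}
$$

Then $\zeta_i(0)=0$ and
$$\zeta_i(t+1)=(A+BK)\zeta_i(t)-A^{t+1}\big(y_i(t+1)-y_i(t)\big).$$
The last term has norm at most $C\varepsilon$, so $\|u_i(t)\|\le C\varepsilon$. This is at most $\underline u$ for an $\varepsilon$ that does not depend on the network.

From time $N$ on, the $y_i$ are equal and constant, and each $\zeta_i$ decays exponentially. For $R\le\varepsilon\operatorname{cov}^*(\omega)$, Lemma 2 gives a linear protocol in the same way.

*Step 2: a family of upper bounds.* Let $Z$ be the $\nu\times\nu$ upper shift matrix. By the Jordan form, there are $J=\lambda(I+Z)$ with $|\lambda|=\rho$ and a complex matrix $W$ of full row rank such that $WA=JW$.

Fix an integer $\theta\ge0$. The row vector $\ell=e_1^\top(I+Z)^\theta$ has entries $\binom\theta0,\dots,\binom\theta{\nu-1}$. Since $W$ has full row rank, some entry $g=\ell We_k$ satisfies $|g|\ge c(1+\theta)^{\nu-1}$.

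Let a protocol weakly tolerate $R$. Take maximal delays and $x_v(0)=s_ve_k$ with $s\in\mathcal S(R)$. The functions
$$y_i(t;s)=\operatorname{Re}\big(g^{-1}\ell J^{-t}Wx_i(t)\big)$$
satisfy (S1). Their increments are the real parts of
$$g^{-1}\lambda^{-t-1}e_1^\top(I+Z)^{\theta-t-1}WBu_i(t).$$
For $j\in\mathbb Z$, the entries of $(I+Z)^j$ are polynomials in $j$ of degree less than $\nu$. The increments are therefore bounded by
$$C(1+\theta)^{1-\nu}\rho^{-t}(1+|t-\theta|)^{\nu-1}.$$

Their tail sums obey a bound of the same form, because $1+|t+j-\theta|\le(1+j)(1+|t-\theta|)$ for $j\ge0$. Also, $1+t\le(1+\theta)(1+|t-\theta|)$. Hence $y_i(t;s)$ lies within
$$w^\theta_{(i,t)}:=C\,\omega(t)(1+|t-\theta|)^{2\nu-2}$$
of its limit. As in Theorem 1, the limits coincide, and they are linear in $s$ for a linear protocol. Lemma 5 and (3) give

$$
R\le2\operatorname{cov}(w^\theta),\qquad\text{and}\qquad R\le\operatorname{cov}^*(w^\theta)\ \text{ for linear protocols}.
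\tag{18}
$$

*Step 3: comparison of weights.* Take $\theta=T_0$ and $L=\lceil2\log_\rho(2M)\rceil$. Let $z\in[0,1]^{\mathcal P}$ be an optimal integral or fractional cover for $\omega$. Split the pairs $(i,t)$ into three groups.

- If $t<T_0-L$, then $\omega(t)\ge2M\omega(T_0)$. By (16), these pairs have total $z$-mass at most $1/2$. An integral cover contains none. In the fractional case, delete them and double the remaining entries.
- If $|t-T_0|\le L$, then $w^\theta_{(i,t)}\le C(1+L)^{2\nu-2}\omega(t)$.
- The pairs with $t>T_0+L$ have total $w^\theta$-weight at most
$$CM\omega(T_0)\sum_{j>L}\rho^{-j}(1+j)^{2\nu-2}\le CM\rho^{-L/2}\omega(T_0)\le C\omega(T_0).$$

By (16), the resulting cover has $w^\theta$-cost at most $C(1+L)^{2\nu-2}$ times the $\omega$-cost of $z$. Together with (18), this proves (15). ∎

**Remark 2.** The upper bounds on $R^{\rm lin}$ use only the linearity of $\Phi$. They therefore apply to any protocol, linear or not, that keeps $x_i(t)-A^t\sum_v\pi_vx_v(0)$ bounded for fixed weights $\pi$. This covers average consensus and tracking of an uncontrolled leader. To exceed $R^{\rm lin}$, an online correction must make the agreed trajectory itself depend nonlinearly on the initial states.

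### C. Nonlinear versus linear protocols

For identical scalar agents with $|u_i|\le\bar u$ on a uniform network, put $\kappa=|b|\bar u/(|a|-1)$ and $\eta=|a|^{-\bar\tau}$.

**Theorem 3.**

1) Under the hypotheses of Theorem 1, $R^\star\le2(1+\ln M)R^{\rm lin}$. In general, $R^\star\le C(\ln2M)^{2\nu-1}R^{\rm lin}$.

2) For identical scalar agents with $|u_i|\le\bar u$, the supremum of $R^\star/R^{\rm lin}$ over uniform networks with $M$ agents is $(2+o(1))\ln M$ as $M\to\infty$. The supremum is over both the graph and $\bar\tau$.

3) For every agent model satisfying Assumption 1 and every fixed $\bar\tau\ge1$, there are uniform networks with arbitrarily large $M$ on which $R^\star\ge c\,(\ln M)R^{\rm lin}$.

4) Computing $R^\star$ is NP-hard, already for $x_i(t+1)=2x_i(t)+u_i(t)$, $|u_i|\le1$, on uniform networks.

*Proof.* Part 1) follows from (3), (13) and (15).

*Encoding a set system.* Let $S_1,\dots,S_h$ be proper subsets of a finite set $E$, with union $E$. Let $\gamma\ge2$ and $\gamma^*$ be their unweighted integral and fractional cover numbers.

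Form a graph $\mathcal G_0$ from a clique on $E$ and one extra vertex $j$ for each set $S_j$. Join $j$ to the elements of $E\setminus S_j$. The graph is connected, and $H_{(j,2\bar\tau)}$ consists of $S_j$ and all extra vertices other than $j$.

Consider identical scalar agents, and choose $\bar\tau$ so that $\eta\le1/(2h)$. We claim that

$$
R^\star=2(\gamma-1)\kappa\eta^2,\qquad R^{\rm lin}\le(\gamma^*+2)\kappa\eta^2.
\tag{19}
$$

The pairs $(j,2\bar\tau)$ have weight $\kappa\eta^2$, and any two of them cover the extra vertices. By Theorem 1, this gives both upper bounds.

For the lower bound, consider any cover. If it contains a pair with $t\le\bar\tau$, its cost in the definition of $\Gamma$ is at least $\kappa\eta\ge2h\kappa\eta^2$. Otherwise, each member whose blind set meets $E$ has the form $(j,t)$ with $\bar\tau<t\le2\bar\tau$, and meets $E$ in $S_j$. There are at least $\gamma$ such members. Each has weight at least $\kappa\eta^2$, and at most two are charged only once. This proves (19).

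*Part 4).* Take $\bar\tau=\lceil\log_2(2h)\rceil$. Then $R^\star=2(\gamma-1)4^{-\bar\tau}$ determines $\gamma$, whose computation is NP-hard [16].

*Part 2).* Fix $\alpha,\varepsilon\in(0,1)$. For large $M$, let $h=\lceil\ln^2M\rceil$ and $|E|=M-h$. Put each element in each set independently with probability $\alpha$.

By Hoeffding's inequality, every element lies in at least $(1-\varepsilon)\alpha h$ sets, except with probability at most $Me^{-2\varepsilon^2\alpha^2h}\to0$. In that event $\gamma^*\le1/((1-\varepsilon)\alpha)$. Let
$$j_0=\left\lfloor\frac{(1-\varepsilon)\ln|E|}{|\ln(1-\alpha)|}\right\rfloor.$$
A fixed family of at most $j_0$ sets covers $E$ with probability at most
$$\big(1-(1-\alpha)^{j_0}\big)^{|E|}\le e^{-|E|^\varepsilon}.$$
There are at most $2^h$ families, so $\gamma>j_0\ge1$ with probability tending to one. In particular, all sets are then proper.

Some set system has both properties. For it, (19) gives
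$$\frac{R^\star}{R^{\rm lin}}\ge\frac{2j_0}{2+1/((1-\varepsilon)\alpha)}.$$
Divide by $\ln M$, let $M\to\infty$, and then let $\alpha,\varepsilon\to0$. The limit is $2$, which matches Part 1).

*Part 3).* Let $k\ge2$ and $E=\mathbb F_2^k\setminus\{0\}$. For nonzero $j\in\mathbb F_2^k$, let $S_j=\{v:\langle j,v\rangle=1\}$. Fewer than $k$ vectors have a common nonzero orthogonal vector, so $\gamma\ge k$.

Replace every edge of $\mathcal G_0$ by a path of $2l$ edges, where $l=\lceil\log_\rho k\rceil$. The resulting graph has $\ln M\le Ck$. Put $\theta=4l\bar\tau$.

For each edge of $\mathcal G_0$, at least $2^{k-2}$ extra vertices $j$ are at $\mathcal G_0$-distance at least $2$ from both ends. For an edge $\{v,v'\}\subseteq E$, take those with $\langle j,v\rangle=\langle j,v'\rangle=1$. For an edge $\{j',v\}$, take those with $\langle j,v\rangle=1$. For each such $j$, the whole replacing path lies in $H_{(j,\theta)}$.

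Mass $2^{2-k}$ on every pair $(j,\theta)$ is therefore a fractional cover of total mass less than $4$. By (18),
$$R^{\rm lin}\le C\omega(\theta).$$

Next we bound $\operatorname{cov}(\omega)$ from below. Every agent $i$ is within distance $2l$ of $E$, so $d(i,v)\le4l$ for all $v\in E$. It is also within distance $l$ of a vertex of $\mathcal G_0$. If that vertex is in $E$, then $d(i,v)\le3l$ for all $v\in E$. If it is an extra vertex $j$, then $d(i,v)\le3l$ for all $v\in E\setminus S_j$.

Consequently, a blind set with $t>3l\bar\tau$ meets $E$ only if $t\le\theta$, and then only within a single $S_j$. A cover must contain either $k$ such sets, or a pair with $t\le3l\bar\tau$. The latter has weight at least $\rho^l\omega(\theta)\ge k\omega(\theta)$. Hence $\operatorname{cov}(\omega)\ge k\omega(\theta)$, and (15) gives
$$R^\star\ge ck\,\omega(\theta)\ge c\,(\ln M)R^{\rm lin}.\qquad\blacksquare$$

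**Remark 3.** The weights in Theorem 1 are nonincreasing in $t$, so only the pairs $(i,T_{iv})$ matter. Thus $R^{\rm lin}$ is given by $n$ linear programs (2), each with $M$ nonnegative variables and fewer than $M^2$ further constraints. We make no efficiency claim for (8)–(9).

## VI. Numerical examples

**Example 1: Scalar agents on trees.** Consider identical scalar agents on a uniform network of diameter $D$. The set $H_{(i,t)}$ is the complement of the ball of radius $k-1$ about $i$, where $k=\max\{1,\lceil t/\bar\tau\rceil\}$. Its weight is at least $\kappa\eta^k$, with equality for $t=k\bar\tau$.

Two such sets cover $\mathcal V$ exactly when their balls are disjoint, that is, when $k+k'\le d(i,i')+1$. By convexity, the cheapest two-member cover gives

$$
R^\star\le\kappa\big(\eta^{\lfloor(D+1)/2\rfloor}+\eta^{\lceil(D+1)/2\rceil}\big).
\tag{20}
$$

In a tree, pairwise intersecting balls have a common vertex, by the Helly property of subtrees. Every cover then contains a two-member cover, so (20) is an equality.

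For instance, take five agents on a path, with $a=2$ and $b=\bar u=\bar\tau=1$. The margin is exactly $3/8$. If $\bar\tau=2$, it falls to $5/64$.

**Example 2: Unstable oscillators.** The second example of [1] has four agents on a cycle, with $\bar\tau=2$, $|u_i|\le0.1$ and
$$A=\begin{bmatrix}0&1\\-1.15&0\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\0.5\end{bmatrix}.$$
We measure disagreement by the maximum norm of the coordinates in the basis $A^{-1}B,\ A^{-2}B$. Since $A^2=-1.15I$, Theorem 1 applies in this basis, with
$$\sigma_i^1(2j)=\sigma_i^2(2j+1)=0.1\cdot1.15^{-j}$$
and all other step bounds zero. In both coordinates, $r^k_{(i,2j)}=\frac{23}{30}\,1.15^{-j}$.

Two kinds of blind set matter. The set $H_{(i,2)}$ contains the other three agents and has weight $2/3$. The set $H_{(i,4)}$ contains the opposite agent and has weight $40/69$. The best cover uses one of each. By symmetry, (2) has a constant maximizer, namely $\xi_v=2/9$. Therefore
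$$R^\star=\frac{86}{69}\approx1.246,\qquad R^{\rm lin}=\frac89\approx0.889.$$

With the instantaneous initial exchange of Remark 1, the two weights become $23/30$ and $2/3$. Then $R^\star=43/30$ and $R^{\rm lin}=46/45$. Under either convention, nonlinear protocols tolerate about 40% more initial disagreement than any linear protocol.

## VII. Conclusion

The initial disagreement that unstable, input-constrained agents can tolerate is governed by the cheapest cover of the network by blind sets. Each set is priced by the control authority that remains to its agent. Linear protocols attain the fractional version of this quantity, so the gain from nonlinear decisions is governed by a set-cover integrality gap.

The characterization is exact for the class in Theorem 1. For other agents, the exact constants remain open, as does the need for the logarithmic factor in (15) when $\nu>1$. Persistent disturbances and unknown topologies are not treated here.
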